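# Complete Causal Discovery in Linear Gaussian Models with Latent Confounding and Tiered Background Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal discovery algorithm should report every causal relationship that the data determine. The FCI algorithm, with or without tiered background knowledge, reports every edge mark that is determined by conditional independence. We ask whether the rest of the distribution determines more. We consider acyclic linear Gaussian models with any number of latent variables, no selection bias, and a faithful observed distribution. In this setting FCI is incomplete, already on five variables. We characterize, by semidefinite conditions, the maximal ancestral graphs that can underlie a given covariance matrix. This yields a sound and complete algorithm, which takes exponential time. We then prove that FCI is complete for all such models whose partial ancestral graph has a given set of bi-directed edges if and only if those edges avoid a configuration that we call a fork. Finally, unless NP ⊆ BPP, no polynomial-time algorithm can complete the output of FCI from the covariance matrix, even with two tiers.

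## 1 INTRODUCTION

When a causal directed acyclic graph (DAG) contains latent variables, its implications for the observed variables are summarized by a maximal ancestral graph (MAG) (Richardson and Spirtes, 2002). The FCI algorithm learns the MAGs that match the conditional independencies in the data, and reports their common features as a partial ancestral graph (PAG) (Spirtes et al., 2000). Zhang (2008a) proved that FCI leaves a circle only where these MAGs disagree. Andrews et al. (2020) proved the same when the variables fall into ordered tiers and every edge between tiers is known to be directed forward. Later work has treated other types of knowledge (Wang et al., 2022; Venkateswaran and Perković, 2024; Bang and Didelez, 2025), and has shown that the problem is NP-hard for general knowledge (Wang and Zhou, 2026).

All of these results measure completeness against a Markov equivalence class. The guarantee that a user wants is stronger, and Andrews et al. (2020) close their paper with it: nothing identifiable from the knowledge and the data should be missed. For this, a circle must mean that two causal systems disagree about the mark and both produce the observed *distribution*.

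The Gaussian case appears to be the safest place to claim the stronger guarantee, because Markov equivalent MAGs parameterize the same Gaussian distributions (Richardson and Spirtes, 2002). However, that parameterization allows arbitrary correlations between errors joined by bi-directed edges. In a causal system those correlations must come from latent variables, and this can be possible for one MAG and impossible for an equivalent one.

### 1.1 An Edge that FCI Misses

Consider the following model, with independent standard normal latent variables $L_1,\dots,L_4$ and an independent Gaussian error added to each equation:

$$S=L_1+\delta L_3,\qquad T=L_2+\delta L_4,\qquad A=L_1+L_2,$$
$$B=\delta A+L_1-L_2,\qquad C=A+L_3+L_4 .$$

For almost all parameter values of this DAG, the distribution is faithful. In particular, $S\perp T$ and $B\perp C\mid A$. FCI joins each of $S,T$ to each of $A,B,C$ by a bi-directed edge, and leaves $B\circ\!\!-\!\!\circ A\circ\!\!-\!\!\circ C$ unoriented.

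Let $E$ be the residual of $B$ regressed on $A$. Every linear Gaussian model with this PAG in which $A$ is not a cause of $C$ satisfies the correlation inequality

$$\rho_{AS}+\rho_{AT}+\rho_{ES}-\rho_{ET}\le 2. \tag{1}$$

To see this, note that its MAG contains $C\,{*\!\!\to}\,A\to B$. No latent variable confounds $B$ with $A$ or $C$, since otherwise $B$ and $C$ would be adjacent. Thus $A$ and $E$ are combinations of disjoint sets of independent errors, and so are $S$ and $T$. Standardize these four variables. Write $S=S'+S''$ and $T=T'+T''$, where $S'$ and $T'$ collect the errors that occur in $A$, and put $a=\mathrm{Var}(S')+\mathrm{Var}(T')$. The left side of (1) is

$$\mathrm{Cov}(A,S'+T')+\mathrm{Cov}(E,S''-T'')\le\sqrt a+\sqrt{2-a}\le2 .$$

In the model above, the left side tends to $2\sqrt2$ as $\delta$ and the error variances tend to zero. Hence, on a set of parameters of positive measure, the covariance matrix establishes that $A$ causes $C$. Inequality (1) has the form of the Bell inequality of Clauser et al. (1969).

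### 1.2 Completeness Relative to the Distribution

We prove three results for acyclic linear Gaussian models with latent variables, no selection bias, and a faithful observed distribution. The first two cover tiered background knowledge as well as its absence.

- Theorem 1 determines exactly which MAGs can underlie a given covariance matrix. It leads to an algorithm that is complete in the stronger sense.
- Theorem 2 determines exactly which graphs of bi-directed edges guarantee that FCI is already complete in this sense. They are the graphs without a *fork*.
- Theorem 3 shows that no polynomial-time extension of FCI's orientation rules is complete, unless NP ⊆ BPP.

The closest earlier work concerns individual latent structures. Drton and Yu (2010) studied the cone of covariance matrices generated by latent variables on the cliques of a graph. It contains all positive semidefinite matrices with the corresponding zeros exactly when the graph is chordal (see also Agler et al., 1988). Fox et al. (2015) proved that, for chain graphs, a Gaussian mixed graph model equals a latent variable DAG model exactly when its bi-directed part is chordal. Kela et al. (2020) used such cones as semidefinite tests of structures without edges between observed variables. We take the cone from this literature. In the nonparametric setting, inequality constraints are known to separate some latent structures with the same conditional independencies (Henson et al., 2014; Evans, 2016; Ansanelli et al., 2025).

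Refuting one latent structure does not orient an edge. To remove a circle, one must refute every DAG with the opposite mark, whatever its latent variables. That is the problem solved here.

### 1.3 Outline

Section 2 fixes terminology and states the published results that we use. Section 3 proves the three theorems and presents the algorithm. Section 4 concludes.

## 2 BACKGROUND

We assume familiarity with MAGs, m-separation, and Markov equivalence. Our MAGs have only directed and bi-directed edges. The observed variables are $\boldsymbol O$, with $p=|\boldsymbol O|$. We write $pa(V)$ for the parents of $V$, and count every variable among its own ancestors. A *mixed graph* has no directed cycles, but may have both a directed and a bi-directed edge between two variables.

**Definition** *collider path*: A path is a collider path if each of its interior vertices is a collider; a single edge qualifies. We identify such a path with its sequence of vertices. It *contains* each collider path that is a subsequence with the same endpoints, and it is *minimal* if it contains no other. It is an *inducing path* if each interior vertex is an ancestor of an endpoint.

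In a MAG, the endpoints of an inducing path are adjacent. A walk with distinct endpoints whose interior occurrences are all colliders becomes a collider path when its loops are cut out.

**Definition** *latent projection*: Call a directed path in a DAG *hidden* if its interior vertices are latent. The latent projection is the mixed graph over $\boldsymbol O$ with $U\to V$ if there is a hidden path from $U$ to $V$, and $U\leftrightarrow V$ if some latent variable has hidden paths to both.

The MAG that *represents* the DAG has the same ancestral relationships over $\boldsymbol O$. Two variables are adjacent in it exactly when an inducing path joins them in the projection.

**Definition** *tiered background knowledge* (Andrews et al., 2020): Let $\boldsymbol T_1,\dots,\boldsymbol T_n$ partition $\boldsymbol O$. A MAG satisfies these tiers if every edge between $\boldsymbol T_i$ and $\boldsymbol T_j$, $i<j$, is directed into $\boldsymbol T_j$. We allow $n=1$, which expresses no knowledge.

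**Definition** *maximally informative (m.i.) PAG*: The m.i. PAG for a nonempty set of Markov equivalent MAGs has their adjacencies, their common edge marks, and circles elsewhere.

For a MAG or PAG $\mathcal M$, let $bi(\mathcal M)$ be the undirected graph formed by its bi-directed edges. A symmetric matrix is *supported on* an undirected graph if its off-diagonal entries vanish outside the edges.

**Definition** *loyal equivalent graph (LEG)* (Zhang and Spirtes, 2005): A LEG of a MAG $\mathcal M$ is a Markov equivalent MAG that contains every directed edge of $\mathcal M$ and whose bi-directed edges occur in every Markov equivalent MAG.

We use three published results.

**Fact 1** (Zhao et al., 2005). Two MAGs are Markov equivalent if and only if they have the same adjacencies and the same minimal collider paths.

**Fact 2** (Zhang and Spirtes, 2005, Proposition 2, Theorem 2 and its proof). Every MAG has a LEG. Two Markov equivalent LEGs are joined by a sequence of single mark changes that passes through Markov equivalent MAGs and alters only edges on which the two differ.

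**Fact 3** (Spirtes et al., 1998; Richardson and Spirtes, 2002). Let $X=\Lambda X+\eta$, where $\Lambda$ is supported on the directed edges of a MAG $\mathcal M$, and $\eta$ is Gaussian with a positive definite covariance matrix supported on $bi(\mathcal M)$. Every m-separation in $\mathcal M$ is a conditional independence of $X$. If $\boldsymbol W$ does not m-separate $U$ and $V$, then the minor of $\mathrm{Cov}(X)$ with rows $\{U\}\cup\boldsymbol W$ and columns $\{V\}\cup\boldsymbol W$ is a nonzero polynomial in the parameters. In particular, almost all parameters give a faithful distribution.

## 3 METHOD

A MAG does not say which of its directed edges are also confounded. Our strategy is to record this missing information in an undirected graph. Once that graph satisfies a local closure condition, the existence of a suitable latent variable model becomes a convex condition on regression residuals. We then determine which confounding this condition can require, and when the required confounding can conflict with an edge mark.

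**Assumptions:** The data come from a *linear Gaussian model*, that is, a finite DAG over observed and latent variables in which each variable is a linear function of its parents plus an independent Gaussian error. Coefficients and error variances may be zero, but the observed covariance matrix $\Sigma$ is positive definite. There is no selection bias. The MAG representing the DAG satisfies the given tiers, and its m-separations are exactly the conditional independencies of $\Sigma$.

### 3.1 Explanations

Let $\boldsymbol G$ be the set of MAGs that satisfy the tiers and whose m-separations are the conditional independencies of $\Sigma$. With an independence oracle, FCI returns the m.i. PAG $\mathcal P$ for $\boldsymbol G$ (Zhang, 2008a; Andrews et al., 2020). A LEG of a member of $\boldsymbol G$ retains the edges between tiers. It therefore belongs to $\boldsymbol G$, and its bi-directed edges are exactly those of $\mathcal P$.

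**Definition** *explanation*: A MAG $\mathcal M\in\boldsymbol G$ explains $\Sigma$ if it represents the DAG of a linear Gaussian model with observed covariance matrix $\Sigma$. We write $\boldsymbol G(\Sigma)$ for the set of explanations.

**Definition** *complete for $\Sigma$*: An algorithm is sound and complete for $\Sigma$ if it returns the m.i. PAG for $\boldsymbol G(\Sigma)$.

Under our assumptions $\boldsymbol G(\Sigma)$ is nonempty, and no sound method can orient a circle of its m.i. PAG.

### 3.2 Proof Concepts

For an undirected graph $K$, let $K[V]$ consist of $V$ and its neighbors.

**Definition** $\Omega_{\mathcal M}$: Regress each observed variable on its parents in $\mathcal M$. Then $\Omega_{\mathcal M}$ is the covariance matrix of the residuals. It is positive definite and is determined by $\Sigma$.

**Definition** $cone(K)$: This is the set of finite sums of matrices $vv^\top$, where each $v$ vanishes outside a clique of $K$. Equivalently, it contains the covariance matrices of sums of independent factors, each loading on a clique.

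The cone is convex. It is closed, since the trace of a sum bounds the contribution of each clique. With $\langle\Phi,\Omega\rangle=\sum_{U,V}\Phi_{UV}\Omega_{UV}$, it has the following standard properties.

- **(C1)** A matrix $\Omega$ supported on $K$ lies in $cone(K)$ if and only if $\langle\Phi,\Omega\rangle\ge0$ for every symmetric $\Phi$ that is positive semidefinite on each clique. This is convex duality.
- **(C2)** A principal submatrix of a member lies in the cone of the induced subgraph.
- **(C3)** Suppose $B$ is adjacent to all other vertices, $\Omega$ is positive semidefinite, and deleting $B$ from $\Omega$ leaves a member of $cone(K-B)$. Then $\Omega\in cone(K)$. To see this, regress $B$ on the other variables.
- **(C4)** A diagonally dominant matrix with nonnegative diagonal that is supported on $K$ lies in $cone(K)$.

**Definition** *fit*: For $K\supseteq bi(\mathcal M)$, let $\mathcal M+K$ be the mixed graph with the directed edges of $\mathcal M$ and a bi-directed edge for each edge of $K$. We say that $K$ fits $\mathcal M$ if the endpoints of every inducing path of $\mathcal M+K$ are adjacent in $\mathcal M$.

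**Definition** *closed*: $K\supseteq bi(\mathcal M)$ is closed for $\mathcal M$ if its edges join variables adjacent in $\mathcal M$ and, whenever $A\to B$ is in $\mathcal M$ and $AB$ is an edge of $K$,

$$pa(A)\subseteq pa(B)\quad\text{and}\quad K[A]\subseteq K[B].$$

Zhang (2008b) characterized the individual directed edges that can be confounded. Closure concerns the edges that can be confounded simultaneously.

**Definition** *generate*: $(\mathcal M,K)$ generates $\Sigma$ if $\Sigma=\mathrm{Cov}(X)$ for some $X=\Lambda X+\eta$ with $\Lambda$ supported on the directed edges of $\mathcal M$ and $\mathrm{Cov}(\eta)\in cone(K)$.

The remaining definitions concern an undirected graph $R$, which will be $bi(\mathcal P)$. A *hole* is a chordless cycle with at least four vertices.

**Definition** *lobe*: A lobe of $B$ is a connected component $\boldsymbol Z$ of $R-R[B]$. Its boundary $\partial\boldsymbol Z$ consists of the vertices outside $\boldsymbol Z$ with a neighbor in $\boldsymbol Z$. Every vertex of $\partial\boldsymbol Z$ is adjacent to $B$.

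**Definition** *exposed*: A lobe $\boldsymbol Z$ of $B$ is exposed if the subgraph induced by $\boldsymbol Z\cup\partial\boldsymbol Z\cup\{B\}$ contains a hole and a path from $B$ to the hole such that no vertex of the path is adjacent to every vertex of the hole. The path may consist of $B$ alone.

**Definition** *fork*: A fork $(\boldsymbol Z;B,C)$ consists of distinct nonadjacent vertices $B,C$ and a set $\boldsymbol Z$ that is an exposed lobe of both.

A common lobe is exposed for $B$ exactly when it is exposed for $C$, because they have the same neighbors in $\boldsymbol Z\cup\partial\boldsymbol Z$. In Section 1.1, $(\{A\};B,C)$ is a fork, with the hole $A,S,B,T$.

### 3.3 Theoretical Results

**Lemma 1.** Let $\mathcal M$ be a MAG.

(i) If $K$ is closed for $\mathcal M$, then every collider path of $\mathcal M+K$ contains a collider path of $\mathcal M$. In particular, $K$ fits $\mathcal M$.

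(ii) Every graph that fits $\mathcal M$ is contained in a graph that is closed for $\mathcal M$.

*Proof.* (i) Suppose a collider path of $\mathcal M+K$ is not one of $\mathcal M$. Then it has a segment $U\,{*\!\!\to}\,A\leftrightarrow B$ with $A\to B$ in $\mathcal M$. By closure, $\mathcal M+K$ has an edge $U\,{*\!\!\to}\,B$ with the same mark at $U$, so we may delete $A$ from the path. Repeating this gives a collider path of $\mathcal M$. If the original path was inducing, so is the new one, and its endpoints are adjacent.

(ii) Enlarge the graph to a maximal $K$ that fits $\mathcal M$. Let $A\to B$ with $AB\in K$. If $U\to A$, then $U\to A\leftrightarrow B$ is inducing. Hence $U$ is adjacent to its descendant $B$, and $U\in pa(B)$.

Now let $UA\in K$ with $U\ne B$, and add $UB$ to $K$. In any inducing path that uses the new edge, we may replace it by $U\leftrightarrow A\leftrightarrow B$ and cut out loops. Since $A$ is an ancestor of $B$, the result is an inducing path of $\mathcal M+K$. So the enlarged graph fits, and $UB\in K$ by maximality. □

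**Lemma 2.** A MAG $\mathcal M\in\boldsymbol G$ explains $\Sigma$ if and only if $(\mathcal M,K)$ generates $\Sigma$ for some $K$ that fits $\mathcal M$.

*Proof.* Suppose $(\mathcal M,K)$ generates $\Sigma$ and $K$ fits. Form a DAG from the directed edges of $\mathcal M$, a latent parent for each factor of $\eta$, and a latent parent with zero loadings for each edge of $K$. Its projection is $\mathcal M+K$, so $\mathcal M$ represents it.

Conversely, let $\mathcal D$ be the projection of a model that has covariance matrix $\Sigma$ and is represented by $\mathcal M$. Let $K$ contain the bi-directed edges of $\mathcal D$ and of $\mathcal M$. Substituting out the latent variables gives $X=\Lambda X+\eta$. The matrix $\Lambda$ is supported on the directed edges of $\mathcal D$, all of which are in $\mathcal M$. Each error loads in $\eta$ on a clique of $K$. Thus $(\mathcal M,K)$ generates $\Sigma$.

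An inducing path between $U$ and $V$ is into $U$ unless $U$ is an ancestor of $V$. Hence each edge of $\mathcal M+K$ can be replaced by an inducing path of $\mathcal D$ that has an arrowhead wherever the edge has one. Doing so along an inducing path of $\mathcal M+K$, and cutting out loops, gives an inducing path of $\mathcal D$. Its endpoints are adjacent in $\mathcal M$, so $K$ fits. □

**Lemma 3.** Let $K$ be closed for $\mathcal M$, and let $(\mathcal M,K)$ generate $\Sigma$. Then:

(i) $\Omega_{\mathcal M}$ lies in $cone(K)$ and is supported on $bi(\mathcal M)$.

(ii) $(\mathcal M,K)$ also generates $\Sigma$ with a matrix $\Lambda$ that vanishes on all pairs in $K$.

*Proof.* Let $con(V)$ consist of $V$ and those parents of $V$ that are adjacent to it in $K$. Suppose $A\in con(V)$, $A'\in con(V')$, and $A'\in K[A]$. Closure gives $A'\in K[V]$, and then $V\in K[A']\subseteq K[V']$. So the variables $V$ for which $con(V)$ meets a given clique again form a clique. Consequently:

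$(\ast)$ If each $\eta'_V$ is a linear combination of $\{\eta_A:A\in con(V)\}$, then $\mathrm{Cov}(\eta')\in cone(K)$.

(i) Let $\eta'_V$ be the residual of $\eta_V$ regressed on the other $\eta_A$ with $A\in con(V)$. If a proper ancestor of $V$ is adjacent in $K$ to a member of $con(V)$, then it is adjacent in $K$ to $V$. It is then a parent of $V$ and belongs to $con(V)$. It follows that $\eta'_V$ is uncorrelated with $\eta_U$, and hence with $X_U$, for every proper ancestor $U$ of $V$.

For $A\in con(V)\setminus\{V\}$, the error $\eta_A$ is a combination of $X_A$ and $X_{pa(A)}$, and $\{A\}\cup pa(A)\subseteq pa(V)$. So $X_V-\eta'_V$ is a combination of $X_{pa(V)}$. Thus $\eta'_V$ is the residual of $X_V$ on its parents, and $\Omega_{\mathcal M}\in cone(K)$ by $(\ast)$. A pair in $K$ but not in $bi(\mathcal M)$ consists of a parent and a child, whose residuals we have shown to be uncorrelated.

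(ii) In the equation for $X_V$, repeatedly replace $X_A$ by its own equation whenever $A\in con(V)\setminus\{V\}$. This introduces only $\eta_A$ and parents of $V$, and it terminates by acyclicity. Now apply $(\ast)$. □

**Theorem 1.** Under the assumptions of Section 3, a MAG $\mathcal M\in\boldsymbol G$ explains $\Sigma$ if and only if $\Omega_{\mathcal M}\in cone(K)$ for some $K$ that is closed for $\mathcal M$.

*Proof.* Necessity follows from Lemma 2, Lemma 1(ii), and Lemma 3(i). For sufficiency, the regression equations show that $(\mathcal M,K)$ generates $\Sigma$. Apply Lemma 1(i) and Lemma 2. □

The theorem replaces a search over infinitely many DAGs and their coefficients by finitely many semidefinite feasibility problems. The next lemma moves an explanation from one MAG to another. It is a linear analogue of rules that trade directed edges for latent parents (Henson et al., 2014; Evans, 2016).

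**Lemma 4.** Let $\mathcal M,\mathcal M'\in\boldsymbol G$, let $K$ be closed for $\mathcal M$, and suppose the two MAGs agree on every edge outside $K$. Then some $K'\supseteq K$ is closed for $\mathcal M'$. If $\Omega_{\mathcal M}\in cone(K)$, then $\Omega_{\mathcal M'}\in cone(K')$, so $\mathcal M'$ explains $\Sigma$.

*Proof.* Edges outside $K$ are directed in both MAGs, so $bi(\mathcal M')\subseteq K$. A collider path of $\mathcal M'+K$ is also one of $\mathcal M+K$, since we may use the bi-directed edge for each pair in $K$. By Lemma 1(i) and Fact 1, it contains a collider path of $\mathcal M'$. Hence $K$ fits $\mathcal M'$, and Lemma 1(ii) provides $K'$.

If $\Omega_{\mathcal M}\in cone(K)$, then Lemma 3(ii) shows that $(\mathcal M',K')$ generates $\Sigma$. Apply Lemma 3(i) and Theorem 1. □

**Corollary 1.** Every LEG of an explanation is an explanation. Hence the m.i. PAG for $\boldsymbol G(\Sigma)$ has the same bi-directed edges as $\mathcal P$.

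We now turn to the question of when FCI is complete. In Lemmas 5–7, $\mathcal H$ is a MAG, $R=bi(\mathcal H)$, and lobes are taken in $R$.

**Lemma 5.** Let $K$ be closed for $\mathcal H$, and let $A\to B$ with $AB\in K$. Then $U\to B$ and $UB\in K$ for every $U$ in the lobe of $B$ that contains $A$.

*Proof.* Let $U$ be a neighbor of $A$ in this lobe. Then $U\in K[A]\subseteq K[B]$ and $UB\notin R$, so $\mathcal H$ has a directed edge between $U$ and $B$. It cannot be $B\to U$, because $A\to B\to U\leftrightarrow A$ would violate the ancestral property. The claim follows by connectivity. □

We call the edges joining such a lobe $\boldsymbol Z$ to $B$ a *fan* $(\boldsymbol Z,B)$ of $K$. Thus $K$ is the union of $R$ and its fans. Let $K^e$ be the union of $R$ and the fans whose lobes are exposed. The next two lemmas show that, in the absence of a fork, the other fans are unnecessary and the exposed fans conflict with nothing.

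**Lemma 6.** Suppose $R$ has no fork and $K$ is closed for $\mathcal H$. If $\Omega\in cone(K)$ is positive definite and supported on $R$, then $\Omega\in cone(K^e)$.

*Proof.* We use induction on the number of variables. If every fan is exposed, there is nothing to prove. Otherwise choose an unexposed fan $(\boldsymbol Z,B)$ with $B$ as early as possible in a topological order of $\mathcal H$.

*Step 1: finding a set to eliminate.* We construct a path $B=P_0,P_1,\dots$ in $R$ and sets $\boldsymbol Z=\boldsymbol Z_0\supsetneq\boldsymbol Z_1\supsetneq\cdots$ such that $\boldsymbol Z_j$ is a lobe of $P_j$ and $P_{j+1}\in\partial\boldsymbol Z_j$.

At each stage, $\partial\boldsymbol Z_j$ is a clique of $R$. Otherwise, join two nonadjacent boundary vertices by a shortest path through $\boldsymbol Z_j$. Together with $P_j$, this path forms a hole. None of $P_0,\dots,P_j$ has a neighbor in $\boldsymbol Z_j$, and all the vertices involved lie in $\boldsymbol Z\cup\partial\boldsymbol Z\cup\{B\}$. So $\boldsymbol Z$ would be exposed.

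If some vertex of $\partial\boldsymbol Z_j$ has a non-neighbor in $\boldsymbol Z_j$, call the former $P_{j+1}$, and let $\boldsymbol Z_{j+1}$ be its lobe containing the latter. This lobe avoids the clique $\partial\boldsymbol Z_j$, so it lies in $\boldsymbol Z_j$. The inclusion is strict because $P_{j+1}$ has a neighbor in $\boldsymbol Z_j$.

The construction ends with a set $\boldsymbol Y=\boldsymbol Z_k$ whose boundary $\boldsymbol S$ is a clique, possibly empty. Every vertex of $\boldsymbol S$ is adjacent in $R$ to every vertex of $\boldsymbol Y$.

*Step 2: if $U\notin\boldsymbol Y\cup\boldsymbol S$ is adjacent in $K$ to $A\in\boldsymbol Y$, then $\boldsymbol S\subseteq K[U]$.* The edge between $A$ and $U$ in $\mathcal H$ is directed. If $A\to U$, then $\boldsymbol S\subseteq K[A]\subseteq K[U]$.

Suppose instead that $U\to A$, and let $(\boldsymbol Z',A)$ be the fan containing this edge. It is exposed, because $A\in\boldsymbol Z$ precedes $B$. The set $\boldsymbol Z'$ is connected, contains $U$, and avoids $\boldsymbol S$. It therefore neither meets nor neighbors $\boldsymbol Y$, so $\partial\boldsymbol Z'\subseteq\boldsymbol S\subseteq R[P_k]$.

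The path $P_0,\dots,P_k$ avoids $R[A]$, so it lies in one lobe of $A$. That lobe contains the child $B$ of $A$, whereas $\boldsymbol Z'$ contains only parents of $A$. Hence $P_k$ is neither in nor adjacent to $\boldsymbol Z'$. It follows that $\boldsymbol Z'$ is also a lobe of $P_k$, and $(\boldsymbol Z';A,P_k)$ is a fork. This is a contradiction.

*Step 3: splitting the matrix.* Let $\eta$ be a sum of independent factors on cliques of $K$, with covariance matrix $\Omega$. Let $\pi$ be the coordinatewise projection of $\eta$ on the span of $\eta_{\boldsymbol Y}$. Then

$$\Omega=\mathrm{Cov}(\pi)+\mathrm{Cov}(\eta-\pi).$$

Because $\Omega$ is supported on $R$, the vector $\pi$ vanishes outside $\boldsymbol Y\cup\boldsymbol S$. The second term vanishes on $\boldsymbol Y$. On the other variables it is a Schur complement $\Omega'$, which is positive definite and differs from $\Omega$ only on $\boldsymbol S\times\boldsymbol S$. So $\Omega'$ is supported on $R-\boldsymbol Y$.

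A factor whose clique $\boldsymbol Q$ meets $\boldsymbol Y$ loads in $\eta-\pi$ only on $(\boldsymbol Q\setminus\boldsymbol Y)\cup\boldsymbol S$, which is a clique of $K$ by Step 2. The other factors are unchanged. Thus $\Omega'\in cone(K-\boldsymbol Y)$. By (C2), $\Omega_{\boldsymbol{YY}}$ lies in the cone of the subgraph of $K$ induced by $\boldsymbol Y$.

*Step 4: applying the induction hypothesis.* Closure passes to induced subgraphs. We check that neither part has a fork.

A lobe within $\boldsymbol Y$ is also a lobe in $R$, since each vertex of $\boldsymbol Y$ is adjacent to all of $\boldsymbol S$. So a fork within $\boldsymbol Y$ would be a fork of $R$.

Suppose $(\boldsymbol Z';B',C')$ is a fork of $R-\boldsymbol Y$. If $\boldsymbol Z'$ avoids $\boldsymbol S$, then this is a fork of $R$. Otherwise the clique $\boldsymbol S$ lies in $\boldsymbol Z'\cup\partial\boldsymbol Z'$, and $(\boldsymbol Z'\cup\boldsymbol Y;B',C')$ is a fork of $R$.

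An exposed fan of either part lies in an exposed fan of $K$, with the same hole and path. By induction, $\Omega'$ and $\Omega_{\boldsymbol{YY}}$ decompose over cliques of $K^e$. Finally, $\pi$ is a linear function of $\eta_{\boldsymbol Y}$, and adding $\boldsymbol S$ to a clique of $K^e$ within $\boldsymbol Y$ gives a clique of $K^e$. So $\mathrm{Cov}(\pi)\in cone(K^e)$ as well. □

**Lemma 7.** Suppose $R$ has no fork, and $K$ and $K_1$ are closed for $\mathcal H$. Then $K_1\cup K^e$ is contained in a graph that is closed for $\mathcal H$.

*Proof.* It suffices to add one exposed fan $(\boldsymbol Z,B)$ of $K$ at a time.

Consider any $V\notin\boldsymbol Z\cup R[B]$. It has no neighbor in $\boldsymbol Z$. Since $(\boldsymbol Z;B,V)$ is not a fork, some vertex of $\partial\boldsymbol Z$ lies outside $R[V]$. That vertex connects $\boldsymbol Z$ to $B$, so $\boldsymbol Z\cup\{B\}$ lies in one lobe of $V$. Lemma 5 gives:

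$(\dagger)$ For $V\notin\boldsymbol Z\cup R[B]$, if $U\to V$ and $UV\in K_1$ hold for one $U\in\boldsymbol Z\cup\{B\}$, then they hold for all.

Let $\boldsymbol Z^+$ consist of $\boldsymbol Z$ and every $U$ with $U\to A$ and $UA\in K_1$ for some $A\in\boldsymbol Z$. Form $K_2$ from $K_1$ by joining $\boldsymbol Z^+$ to $B$. We show that $K_2$ is closed.

First consider the edges $UB$ with $U\in\boldsymbol Z^+$. By closure of $K_1$, some $A\in\boldsymbol Z$ satisfies $U\in\{A\}\cup pa(A)$, $pa(U)\subseteq pa(A)$, and $K_1[U]\subseteq K_1[A]$. By closure of $K$, we have $\{A\}\cup pa(A)\subseteq pa(B)$. So $U\to B$ and $pa(U)\subseteq pa(B)$. A neighbor of $A$ in $K_1$ is one of the following:

- a neighbor in $R$, which lies in $\boldsymbol Z\cup\partial\boldsymbol Z$;
- a parent, which lies in $\boldsymbol Z^+$;
- a child, which lies in $\boldsymbol Z\cup K_1[B]$ by $(\dagger)$.

Hence $K_2[U]\subseteq K_2[B]$.

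Next consider $U\to V$ with $UV\in K_1$. The neighborhood of $U$ has grown only if $U\in\boldsymbol Z^+$ or $U=B$. In the first case it has gained $B$, and $B\in K_2[V]$ because $V\in K_2[U]\subseteq K_2[B]$. In the second case it has gained $\boldsymbol Z^+$. By $(\dagger)$, we have $A\to V$ and $AV\in K_1$ for all $A\in\boldsymbol Z$, so closure of $K_1$ gives $\boldsymbol Z^+\subseteq K_1[V]$. □

For the converse, we turn a fork into a MAG. As in the dummy variable argument of Andrews et al. (2020), additional parents fix the arrowheads that we need.

**Definition** *fork MAG*: Let $(\boldsymbol Z;B,C)$ be a fork of $R$. The second tier contains the vertices of $R$, with a bi-directed edge for each edge of $R$. The first tier contains a variable $I_V$ for each vertex $V$ of $R$. The directed edges are all $I_V\to V$, together with edges from $A$ and from $I_A$ to both $B$ and $C$, for each $A\in\boldsymbol Z$. Let $K_B$ be $R$ with $\boldsymbol Z$ joined to $B$, and define $K_C$ likewise. The first-tier variables are isolated in these graphs.

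Both $K_B$ and $K_C$ are closed. Indeed, for $A\in\boldsymbol Z$ we have $pa(A)=\{I_A\}$ and $R[A]\subseteq\boldsymbol Z\cup\partial\boldsymbol Z$.

**Lemma 8.** The fork MAG $\mathcal H$ is a MAG. Its tiered PAG has bi-directed part $R$ and contains $A\,{\circ\!\!\to}\,C$ for each $A\in\boldsymbol Z$. If $\mathcal H$ explains $\Sigma$, then some explanation contains $A\leftrightarrow C$ if and only if $\Omega_{\mathcal H}\in cone(K_C)$.

*Proof.* The only directed paths within the second tier are the edges from $\boldsymbol Z$ to $B$ and $C$, so $\mathcal H$ is ancestral. An inducing path with interior vertices would have its interior in $\boldsymbol Z$ and would end at $B$ or $C$. But no edge from $B$ or $C$ is into $\boldsymbol Z$. So $\mathcal H$ is maximal.

For $UV\in R$, the triple $I_U\to U\leftrightarrow V$ is an unshielded collider. So are $I_B\to B\leftarrow A$ and $I_C\to C\leftarrow A$. Hence all arrowheads within the second tier are invariant, the bi-directed part is $R$, and $\mathcal H$ is the only LEG in $\boldsymbol G$.

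Replace $A\to C$ by $A\leftrightarrow C$ to obtain an ancestral graph $\mathcal M$. Every collider path of $\mathcal H$ is one of $\mathcal M$. Every collider path of $\mathcal M$ is one of $\mathcal H+K_C$, so it contains one of $\mathcal H$ by Lemma 1(i). Since $\mathcal M$ has no new ancestral relationships, it is maximal. By Fact 1, $\mathcal M\in\boldsymbol G$, which gives the circle at $A$.

If $\Omega_{\mathcal H}\in cone(K_C)$, then $\mathcal M$ explains $\Sigma$ by Lemma 4. Conversely, suppose some explanation contains $A\leftrightarrow C$. Its LEG is $\mathcal H$. By Theorem 1 and Lemma 4, there is a $K$ closed for $\mathcal H$ with $AC\in K$ and $\Omega_{\mathcal H}\in cone(K)$.

By Lemma 5, $K$ joins all of $\boldsymbol Z$ to $C$. It joins no member of $\boldsymbol Z$ to $B$, since closure would then make $B$ and $C$ adjacent. So $K$ agrees with $K_C$ on the second tier. As $\Omega_{\mathcal H}$ is supported on $R$, (C2) gives $\Omega_{\mathcal H}\in cone(K_C)$. □

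**Theorem 2.** Make the assumptions of Section 3, and let $R$ be an undirected graph, considered up to isolated vertices.

(i) If $R$ has no fork, then $\boldsymbol G(\Sigma)=\boldsymbol G$ for all tiers and all $\Sigma$ with $bi(\mathcal P)=R$. In particular, FCI is sound and complete for $\Sigma$.

(ii) If $R$ has a fork, then there is a two-tier MAG with $bi(\mathcal P)=R$ such that FCI is incomplete for a set of covariance matrices of positive measure in its Gaussian parameterization.

*Proof.* (i) Let $\mathcal H$ be a LEG of $\mathcal M\in\boldsymbol G$. We claim that $\mathcal M$ explains $\Sigma$ if and only if $\mathcal H$ does. One direction is Corollary 1.

Suppose $\mathcal H$ explains $\Sigma$. By Theorem 1, Lemma 3(i), and Lemma 6, we have $\Omega_{\mathcal H}\in cone(K^e)$ for some $K$ closed for $\mathcal H$. The graph $bi(\mathcal M)$ is closed for $\mathcal M$, so by Lemma 4 it lies in a graph $K_1$ closed for $\mathcal H$. Lemma 7 gives a closed $K_2\supseteq K_1\cup K^e$. Then $\Omega_{\mathcal H}\in cone(K_2)$, and $\mathcal M$ agrees with $\mathcal H$ outside $K_2$. By Lemma 4, $\mathcal M$ explains $\Sigma$.

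Two members of $\boldsymbol G$ that differ in one mark share a LEG, namely any LEG of the member in which the edge is directed. By the claim, either both explain $\Sigma$ or neither does. The sequences in Fact 2 do not alter edges between tiers, so they connect all LEGs in $\boldsymbol G$ without leaving $\boldsymbol G$. Since one member explains $\Sigma$, every member does.

(ii) Let $\mathcal H$ be the fork MAG of $(\boldsymbol Z;B,C)$. Among the holes and paths that show $\boldsymbol Z$ to be exposed for $B$, choose a pair with the shortest path. Let $J$ be the subgraph of $R$ that they induce. Note that $C$ is not in $J$.

We first show that some edge of the hole lies in no triangle of $J$. This is clear if $B$ is on the hole. Otherwise, by minimality, only the last path vertex $P$ before the hole has neighbors on the hole. Take a maximal arc of non-neighbors of $P$ on the hole. If the vertices on either side of this arc were distinct and nonadjacent, they would form a hole with the arc and $P$, and a shorter path would suffice. So $P$ is adjacent to just one vertex of the hole or to just two consecutive vertices, and the required edge exists.

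Put $\sigma_{UV}=-1$ on that edge and $\sigma_{UV}=1$ on the other edges of $J$. Define a symmetric matrix $\Theta$ on $J$ by

$$x^\top\Theta x=\sum_{UV\in J}(x_U-\sigma_{UV}x_V)^2 .$$

Then $\Theta\in cone(J)$. It is positive definite: the positive edges connect $J$ and force a null vector to be constant, and the negative edge forces that constant to be zero.

Obtain $\Omega_0$ by subtracting a small $\delta>0$ from $\Theta_{BB}$, keeping the matrix positive definite, and extending it by the identity to the remaining variables. In $K_B$, the vertex $B$ is adjacent to all other vertices of $J$. By (C2) and (C3), $\Omega_0\in cone(K_B)$.

Let $\Phi$ equal $1$ on the diagonal of $J$, equal $\sigma$ on the edges of $J$, and vanish elsewhere. The graph $K_C$ induces $J$ on these vertices, and the negative edge lies in no triangle. So $\Phi$ is positive semidefinite on every clique of $K_C$. Moreover, $\langle\Phi,\Theta\rangle=0$, and therefore $\langle\Phi,\Omega_0\rangle=-\delta$.

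Now put $\gamma=\delta/(4p)$ and

$$\Omega=\Omega_0+\gamma I+\Xi, \tag{2}$$

where $\Xi$ is any symmetric matrix supported on $R$ with entries in $[0,\gamma/p]$. By (C4), $\gamma I+\Xi\in cone(R)$, so $\Omega\in cone(K_B)$. Also $\langle\Phi,\Omega\rangle\le-\delta+2\gamma p<0$, so $\Omega\notin cone(K_C)$ by (C1).

Use $\Omega$ as the error covariance matrix of $\mathcal H$, with arbitrary edge coefficients. Because $\mathcal H$ is ancestral, each error is uncorrelated with the corresponding parents, so $\Omega_{\mathcal H}=\Omega$. By Fact 3, almost all these choices are faithful. For them, $\mathcal H$ explains $\Sigma$ by Theorem 1. By Lemma 8, every explanation contains $A\to C$ for all $A\in\boldsymbol Z$, whereas FCI returns $A\,{\circ\!\!\to}\,C$. □

A fork requires a hole and a further vertex. It also requires a vertex with three pairwise nonadjacent neighbors. Thus FCI is complete whenever $bi(\mathcal P)$ is chordal, whenever each variable meets at most two bi-directed edges, and whenever $p\le4$. In particular, the example in Section 1.1 has as few variables as possible. Part (ii) asserts incompleteness for some PAG with the given fork, and not for every such PAG.

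**Theorem 3.** Unless NP ⊆ BPP, there is no polynomial-time algorithm that takes two tiers, a rational $\Sigma$ satisfying the assumptions of Section 3, and the output $\mathcal P$ of FCI, and returns the m.i. PAG for $\boldsymbol G(\Sigma)$.

*Proof.* We reduce from the problem of deciding whether a graph $\Gamma$ without isolated vertices has a clique of size $k$, where $3\le k\le|\Gamma|$. Put

$$\delta=\frac1{2(k-1)(k-2)},\qquad c=\frac1{k-1}+\delta=\frac1{k-2}-\delta,\qquad \epsilon=\frac{\delta}{20}.$$

*The graph.* Build $J$ from $\Gamma$ by adding a path $s,r,B,t$. For each edge $e=uv$ of $\Gamma$, add vertices $u_e,v_e$ and make $\{u,v,u_e,v_e\}$ and $\{u_e,v_e,s,t\}$ cliques. Every clique of $J$ lies in $\Gamma$, in one of these sets, or in an edge of the path.

Let $R$ be $J$ with a vertex $C$ joined to $r$ and $t$, and let $\boldsymbol Z$ contain all vertices of $J$ except $r,B,t$. Then $(\boldsymbol Z;B,C)$ is a fork, with the hole $s,r,B,t$. Let $\mathcal H$ be its fork MAG.

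*The matrix.* Call the three edges of the path and all edges $uu_e$, $u_es$, $vv_e$, $v_et$ *ties*. The ties connect $J$. Define a symmetric matrix $\Omega_0$ supported on $J$ by requiring, for all symmetric $\Phi$,

$$\langle\Phi,\Omega_0\rangle=\epsilon^{-2}\sum_{\text{ties }ab}(\Phi_{aa}+\Phi_{bb}-2\Phi_{ab})+\Phi_{st}+c\,\Phi_{ss}. \tag{3}$$

Let $\Phi$ be positive semidefinite on the cliques of $J$, so that on each clique it is the Gram matrix of some vectors. If $\Phi_{ss}=\Phi_{tt}=0$, then (3) is nonnegative. Otherwise scale so that $\max(\Phi_{ss},\Phi_{tt})=1$. Since $\Phi_{st}\ge-1$, we have:

$(\ddagger)$ If (3) is at most zero, then the two vectors of every tie are within distance $\epsilon$.

We draw three consequences.

First, $\Omega_0$ is positive definite. Take $\Phi=xx^\top$ with $x\ne0$. If $x_s=x_t=0$, then (3) is positive because the ties connect $J$. Otherwise, if (3) were at most zero, $(\ddagger)$ would give $|x_s-x_t|\le3\epsilon$. Then $x_sx_t>0$, making (3) positive.

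Second, deleting $B$ from $\Omega_0$ leaves a member of $cone(J-B)$. Otherwise (C1) would give a $\Phi$ with a zero row at $B$ for which (3) is negative. But $B$ is within two ties of both $s$ and $t$, so $(\ddagger)$ gives $\sqrt{\Phi_{BB}}\ge1-2\epsilon$. Extend $\Omega_0$ by the identity to all variables of $\mathcal H$. By (C3), $\Omega_0\in cone(K_B)$.

Third, if $\Gamma$ has a $k$-clique, then $\Omega_0\in cone(R)$. Otherwise (3) is negative for some $\Phi$ as above. By $(\ddagger)$, all vectors have norm at most $1+2\epsilon$, we have $\Phi_{ss}\ge1-6\epsilon$, and $|\Phi_{uv}-\Phi_{st}|\le8\epsilon$ for every edge $uv$ of $\Gamma$. Summing the entries of $\Phi$ over the $k$-clique gives

$$0\le k(1+2\epsilon)^2+k(k-1)(\Phi_{st}+8\epsilon).$$

Hence $\Phi_{st}\ge-1/(k-1)-11\epsilon$, and $\Phi_{st}+c\,\Phi_{ss}\ge\delta-17\epsilon>0$. This contradicts the negativity of (3).

If $\Gamma$ has no $k$-clique, let $\Phi$ equal $1$ on the diagonal of $J$ and on the ties, equal $-1/(k-2)$ on the other edges of $J$, and vanish elsewhere. On a clique of $\Gamma$, it is an equicorrelation matrix of order at most $k-1$, which is positive semidefinite. On each added four-vertex clique, it is the Gram matrix of two unit vectors, each repeated. So $\Phi$ is positive semidefinite on every clique of $K_C$, and $\langle\Phi,\Omega_0\rangle=-\delta$.

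*The instance.* Define $\Omega$ by (2). As in Theorem 2, $\Omega\in cone(K_B)$, and $\Omega\in cone(K_C)$ exactly when $\Gamma$ has a $k$-clique. Draw the free entries of $\Xi$ and the edge coefficients independently and uniformly from $2^{3p}$ equally spaced points of $[0,\gamma/p]$. The resulting $\Sigma$ has polynomial bit size.

Directed paths in $\mathcal H$ have at most two edges, so each of the at most $p^22^p$ minors in Fact 3 has degree at most $5p$. A nonzero polynomial of degree $d$ vanishes on such a random point with probability at most $d/2^{3p}$ (Schwartz, 1980). So $\Sigma$ is faithful except with probability at most $5p^3/4^p<1/3$.

By Lemma 8 and the symmetry of $B$ and $C$, the PAG $\mathcal P$ is $\mathcal H$ with circles at $\boldsymbol Z$ on the edges to $B$ and $C$. When $\Sigma$ is faithful, Lemma 8 shows that the m.i. PAG for $\boldsymbol G(\Sigma)$ contains $s\to C$ exactly when $\Gamma$ has no $k$-clique. A polynomial-time algorithm would therefore place the clique problem in BPP. □

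### 3.4 FCI with Covariance Tests

Algorithm 1 runs FCI with the given tiers. If the bi-directed edges of the output have no fork, it stops. Otherwise it applies the test of Theorem 1 to each candidate MAG.

```
Algorithm 1: FciGaussian(Σ, T)
Input:  covariance matrix Σ and tiers T
Output: the m.i. PAG for G(Σ)

P ← output of FCI with tiers T
if bi(P) has no fork then return P
E ← ∅
forall orientations M of the circles of P that belong to G do
    compute Ω_M by regression
    if Ω_M ∈ cone(K) for some K closed for M then add M to E
end
return the m.i. PAG for E
```

Each cone test is a semidefinite feasibility problem with one block for each maximal clique of $K$. The enumeration is exponential in the worst case.

**Corollary 2.** Under the assumptions of Section 3, Algorithm 1 is sound and complete for every $\Sigma$. Suppose instead that it is given $m$ independent observations, uses consistent independence tests, and accepts a cone test when the sample version of $\Omega_{\mathcal M}$ is within distance $m^{-1/4}$ of the cone. Then, for each fixed $\Sigma$, it returns the m.i. PAG for $\boldsymbol G(\Sigma)$ with probability tending to one.

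*Proof.* The first statement follows from Theorem 1 and Theorem 2(i). For the second, $\Omega_{\mathcal M}$ is a smooth function of $\Sigma$, so its estimation error is $O_P(m^{-1/2})$. A member of the cone is therefore accepted with probability tending to one. A non-member has positive distance from the closed cone, so it is rejected with probability tending to one. There are only finitely many tests. □

## 4 CONCLUSIONS

A circle in the output of FCI records that conditional independence and the background knowledge do not settle an edge mark. For faithful, acyclic linear Gaussian models without selection bias, we have determined when the covariance matrix settles it. The possible MAGs are those that pass a finite family of semidefinite tests, and collecting them gives a sound, complete, and consistent algorithm.

When the bi-directed edges have no fork, the completeness theorems of Zhang (2008a) and Andrews et al. (2020) hold in the strongest sense: every MAG that FCI retains represents a causal system that reproduces the observed distribution exactly. Every graph with a fork admits a counterexample, and recovering all missing marks is intractable unless NP ⊆ BPP.

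Our criterion for the completeness of FCI is exact as a condition on the bi-directed edges. An exact criterion that also uses the other edges of the PAG remains open, as does the extension to selection bias.
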